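\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,booktabs,amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Optimal pre-smoothing in large multi-response linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pre-smoother denoises the responses of a regression without seeing the covariates, and least squares is then applied to its output. We determine what any such procedure can achieve in prediction risk, in the Gaussian model with $n$ observations, $p$ covariates, $q$ responses and known error covariance. We construct an explicit pre-smoother that attains the local minimax risk over all measurable pre-smoothers, up to a vanishing fraction of the least squares risk, whenever $p^2q/n\to\infty$. The bound is non-asymptotic and holds for every design and every coefficient matrix, with no restriction on rank, signal strength or aspect ratio. No pre-smoother has this property unless $p^2q/n\to\infty$. We then show that pre-smoothing can match the best estimator that does see the design if and only if $pq\to\infty$ and $(n-p)q/(p+q)^2\to0$. In contrast, low-rank pre-smoothing and reduced-rank regression exceed the optimal risk by half of the least squares risk in the worst case, however their rank is chosen.

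\bigskip
\noindent{\bf {\em Keywords}}: local minimax risk; multi-response model; oracle inequality; pre-smoothing; singular value shrinkage
\end{abstract}

\section{Introduction}

Regressions with many responses are common in genomics and environmental monitoring. In such problems ordinary least squares (OLS) is unbiased but noisy, and much can be gained by sharing information between responses. The standard ways of doing so, such as reduced-rank regression (RRR) \cite{izenman} and matrix shrinkage \cite{em}, fit the model first and regularise the fit afterwards.

Pre-smoothing reverses this order. For a single response it goes back to \cite{cristobal}; see also \cite{janssen,aerts}. Those smoothers use the covariates. Tian, Gibberd, Nunes and Roy \cite{tian} observed that with many responses the covariates are not needed: their \emph{low-rank pre-smoothing} (LRPS) truncates the singular value decomposition of the response matrix and passes the result to OLS. Their theory keeps the numbers of covariates and responses fixed. Their experiments suggest that, when responses are numerous, smoothing without the design competes with RRR.

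Three questions follow. What is the best way to smooth the responses without the design? When can it be learned from the responses alone? When is nothing lost by working in this order? This article answers them for Gaussian errors, allowing every measurable pre-smoother. The first answer is an explicit rule, which we call \emph{spectral pre-smoothing} (SPS). The other two are necessary and sufficient conditions on
\begin{equation}\label{eq:rk}
\rho=\frac{p^2q}{n}\qquad\text{and}\qquad\kappa=\frac{(n-p)q}{(p+q)^2}.
\end{equation}
The difficulty specific to pre-smoothing is that the smoother does not know its own loss function. Only errors in the column space of the unseen design survive the regression, and that space may be a vanishing fraction of $\R^n$.

Section \ref{sec:main} defines SPS, states the results and compares them with earlier work. Section \ref{sec:conc} discusses their limitations. All proofs are in Appendix \ref{app}.

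\section{Spectral pre-smoothing in multi-response regression}\label{sec:main}

Consider the model
\begin{equation}\label{eq:model}
Y=XB+E,
\end{equation}
where $X\in\R^{n\times p}$ has rank $p\le n$, $B\in\R^{p\times q}$, and $E$ has independent standard normal entries. A known error covariance reduces to this case by whitening the responses and the loss. Write $M=XB$ and $H=X(X^\top X)^{-1}X^\top$, and let $\|\cdot\|$ be the Frobenius norm.

A \emph{pre-smoother} is a measurable map $g:\R^{n\times q}\to\R^{n\times q}$. It may depend on the number $p$, but not on $X$. It gives the estimator $\tilde B=(X^\top X)^{-1}X^\top g(Y)$, with prediction risk
\[
R(g;X,B)=\E\|X(\tilde B-B)\|^2=\E\|Hg(Y)-M\|^2 .
\]
OLS corresponds to $g(Y)=Y$ and has risk $pq$. When $X^\top X=nI$, the risk is $n$ times the mean squared error of $\tilde B$.

Let $N=\min(n,q)$ and let $Y=\sum_{j\le N}s_ju_jv_j^\top$ be a singular value decomposition. Complete $(u_i)$ and $(v_j)$ to orthonormal bases and set $s_j=0$ for $j>N$.

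\begin{definition}[The SPS estimator]\label{def:sps}
For $0<\eps\le1$, put $\Lambda=\eps^{-1/12}$ and $\hat g_\eps(Y)=\sum_{j\le N}\xi_ju_jv_j^\top$, with $\xi_j$ as follows.

\emph{Case I: $p^2\ge\Lambda nq$.} Set $\xi_j=s_j(s_j^2-n)_+/\{p+(s_j^2-n)_+\}$.

\emph{Case II: $p^2<\Lambda nq$.} Let $\eta=\eps\sqrt q$. For $z=x+\mathrm i\eta$ with $x\in\R$, define
\[
m=\sum_{j\le q}\frac{z}{z^2-s_j^2},\qquad
\hat a=m+\frac{n-q}{z}-\frac{n-p}{z-m},\qquad
\hat F=\frac p{\hat a},\qquad
\tau=\frac{\eps^8p\eta}{\min(|z|^2,n+q)} .
\]
Put $\mu=-\im m$, $\hat\nu=-\im\hat a$ and $\cA=\{x:\mu\ge\eta,\ \hat\nu\ge\tau,\ \im\hat F\ge\eta/2\}$. Set
\begin{equation}\label{eq:sps}
\xi_j=s_j+\frac1\pi\int_{\cA}\frac{\mu-\eta}{\im\hat F}\,\im\frac{s_j\hat F}{z^2-s_j^2}\,dx .
\end{equation}
The SPS rule $\hat g$ uses $\eps=\min(1,\rho^{-1/40})$.
\end{definition}

The function $\hat a$ estimates $\sum_i\|Hu_i\|^2z/(z^2-s_i^2)$, which records how much of each singular direction will survive the regression. This can be estimated without $H$ because the $n-p$ residual directions contain pure noise. The ratio $\mu/\im\hat F$ plays the part of the noise fraction in a Wiener filter.

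\subsection{Theoretical properties of the SPS estimator}

Let $\theta=\theta(XB)$ be the vector of the $\min(p,q)$ largest singular values of $XB$. For $0\le\delta\le1/2$, define the \emph{local minimax risk}
\begin{equation}\label{eq:oracle}
R_\delta(\theta)=\inf_g\ \sup\bigl\{R(g;X',B'):\ \theta(X'B')=t\theta\text{ for some }t\in[1-\delta,1]\bigr\},
\end{equation}
where the infimum is over all pre-smoothers. This is the risk of an oracle who is told the whole spectrum of the signal, up to one common factor close to one. Let $R^X_\delta(\theta)\le R_\delta(\theta)$ be the same quantity with the infimum taken over all estimators $\hat B(X,Y)$. The \emph{regret} of $g$ is
\[
\Reg_\delta(g)=\frac1{pq}\sup_{X,B}\bigl\{R(g;X,B)-R_\delta(\theta(XB))\bigr\}.
\]
Along a sequence of dimensions $(n,p,q)$, we call a sequence of pre-smoothers \emph{optimal} if $\Reg_\delta\to0$ for every fixed $\delta>0$. We call it \emph{lossless} if the same holds with $R^X_\delta$ in place of $R_\delta$.

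\begin{theorem}[Optimality of SPS]\label{th:upper}
There is an absolute constant $C$ with the following property. If $\rho\ge C$ and $\delta=\rho^{-1/1440}$, then for every $X$ and $B$,
\[
R(\hat g;X,B)\le R_0\bigl((1-\delta)\theta\bigr)+C\delta\,pq\le R_\delta(\theta)+C\delta\,pq .
\]
\end{theorem}

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{th:upper}, the following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] Let $\Theta$ be any set of spectra with $t\Theta\subset\Theta$ for $0\le t\le1$, such as a rank constraint or a Schatten ball. Then
\[
\sup_{\theta(XB)\in\Theta}R(\hat g;X,B)\le\inf_g\sup_{\theta(XB)\in\Theta}R(g;X,B)+C\delta\,pq .
\]
\item[(b)] For every $X$ and $B$, $\int_0^1|R(\hat g;X,e^uB)-R_0(e^u\theta)|\,du\le C\delta\,pq$.
\end{enumerate}
\end{corollary}

Thus one rule is nearly minimax over all these classes at once. At all but a vanishing fraction of signal strengths, it also matches the oracle who knows the spectrum exactly. The next result shows that the condition on $\rho$ cannot be weakened.

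\begin{theorem}[When optimal pre-smoothing is possible]\label{th:lower}
For all $n,p,q$, all $\delta\in[0,1/2]$ and every pre-smoother $g$,
\[
\Reg_\delta(g)\ge\frac1{100(1+\rho)} .
\]
Consequently, an optimal sequence of pre-smoothers exists if and only if $p^2q/n\to\infty$.
\end{theorem}

\begin{theorem}[When pre-smoothing loses nothing]\label{th:free}
A lossless sequence of pre-smoothers exists if and only if
\[
pq\to\infty\qquad\text{and}\qquad\frac{(n-p)q}{(p+q)^2}\to0 .
\]
In that case SPS is lossless.
\end{theorem}

In particular, if $q/n\to\infty$ then ignoring the design costs nothing to first order, whatever $p$ is. This supports the emphasis of \cite{tian} on many responses. Table \ref{tab} shows that the cost is not monotone in $q$. For $p\asymp n^{3/4}$, pre-smoothing is lossless when $q\ll n^{1/2}$ and when $q\gg n$, but not in between.

\begin{table}[!h]
\centering
\begin{tabular}{lcc}
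\toprule
\textbf{Regime}&\textbf{Optimal pre-smoother}&\textbf{Lossless pre-smoother}\\
\midrule
$\beta\le1-2\alpha$&none&none\\
$\beta>1$ or $\beta<2\alpha-1$&SPS&SPS\\
all other $(\alpha,\beta)$&SPS&none\\
\bottomrule
\end{tabular}
\caption{The three regimes when $p\asymp n^\alpha$ and $q\asymp n^\beta$, with $0\le\alpha<1$ and $\beta\ge0$.\label{tab}}
\end{table}

\subsection{Relation to low-rank pre-smoothing and reduced-rank regression}

LRPS and RRR both multiply the OLS estimator on the right by an orthogonal projection. The following elementary observation shows that neither can be optimal.

\begin{proposition}[Regret of projection estimators]\label{pr:proj}
Let $\tilde B=\hat B_{\mathrm{OLS}}\Pi$, where $\Pi$ is an orthogonal projection of $\R^q$ depending in any way on $(X,Y)$. Its regret is at least $1/2$ for all $n,p,q$ and $\delta$.
\end{proposition}

This covers every rule for choosing the rank, including cross-validation.

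\subsection{Other related work}

For denoising a matrix under a known loss, optimal shrinkers at fixed rank were found in \cite{nadakuditi,gd}. Leeb \cite{leeb} treats weighted losses, which include $\|H(\cdot)\|^2$, but the rank is fixed and the weights are given to the denoiser. At extensive rank and proportional dimensions, rotationally invariant estimators were derived in \cite{bun,troiani,pm} for the unweighted loss, which is our case $p=n$. We borrow from that literature, and from Ledoit and P\'ech\'e \cite{lp}, the idea of recovering unobserved singular vector overlaps from resolvent identities. Lemma \ref{lem:stein} is a weighted, self-normalised relative of Theorem 2 of \cite{pm}, without its bounds on the signal and the aspect ratio. The subject of this article is $p<n$, where the weight $H$ is unknown and the thresholds \eqref{eq:rk} arise.

Shrinkage applied after the fit is studied in \cite{em,matsuda,cx}. Domination under matrix quadratic loss \cite{ms} yields pre-smoothers that are never worse than OLS, but does not identify the best attainable risk. Our benchmark is modelled on those of compound decision theory \cite{jz}. Blocker and Meng \cite{bm} give a general framework for preprocessing that precedes an unknown analysis; Theorems \ref{th:lower} and \ref{th:free} settle its cost in one concrete model.

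\subsection{Computational considerations}

SPS needs one singular value decomposition, at cost $O(nqN)$. In Case II it also needs the integrals \eqref{eq:sps}, over a set of length at most $\pi\sqrt q/\eps$. Each quadrature node costs $O(N)$ for all $j$ together. No rank has to be selected.

\section{Conclusions}\label{sec:conc}

The best pre-smoother can be learned from the responses exactly when $\rho\to\infty$. In large problems it is as good as any method that uses the design exactly when $\kappa\to0$. A single explicit rule achieves both.

The results have limitations. They concern prediction risk under Gaussian errors with known covariance. Regret is measured relative to the OLS risk $pq$, so they do not resolve risks of smaller order. The exponents were chosen to keep the proofs short, and we make no claim that the default $\eps$ is a good practical choice. Finally, as in other local minimax theorems, the benchmark involves a shrinking neighbourhood. We remove it for most signal strengths in Corollary \ref{cor}(b), but not for each one.

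\appendix
\section{Proof of theoretical results}\label{app}

\subsection{Notation and the main estimate}

The letter $C$ denotes absolute constants. We write $\langle A,A'\rangle=\tr A^\top A'$, without complex conjugation, and $\|\nabla\Psi\|$ for the Frobenius norm of a Jacobian. We use two standard facts. First, a standard Gaussian $k\times l$ matrix $A$ satisfies \cite{ds}
\begin{equation}\label{eq:gauss}
\E\|A\|_\op\le\sqrt k+\sqrt l,\qquad\E\|A^\top A-kI\|_\op^2\le Cl(k+l).
\end{equation}
Second, for a smooth Lipschitz matrix field $\Psi=\Psi(Y)$, the variable $\langle E,\Psi\rangle-\dv\Psi$ has mean zero and satisfies \cite{bz}
\begin{equation}\label{eq:stein}
\E|\langle E,\Psi\rangle-\dv\Psi|^2\le\E\|\Psi\|^2+\E\|\nabla\Psi\|^2 .
\end{equation}

Until the end of Section \ref{sec:b} we assume $\rho^{-1/40}\le\eps\le\eps_0$, where $\eps_0$ is a small absolute constant. Then $pq\ge\rho\ge\eps^{-40}$. In Case II we have $q^2>\rho/\Lambda$, so $\eta\ge1$. Put
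\[
h_i=\|Hu_i\|^2\quad(i\le n),\qquad W=E^\top(I-H)E,\qquad d_j=\|HYv_j\|^2=s_j^2-v_j^\top Wv_j\quad(j\le q).
\]
Then $0\le h_i\le1$, $\sum_ih_i=p$, and $d_j=s_j^2h_j$ for $j\le N$. With $z=x+\mathrm i\eta$, let
\[
G=\begin{pmatrix}zI&-Y\\-Y^\top&zI\end{pmatrix}^{-1}=\begin{pmatrix}G_1&K\\K^\top&G_2\end{pmatrix},\qquad K=\sum_{j\le N}\frac{s_j}{z^2-s_j^2}u_jv_j^\top .
\]
Thus $\tr G_2=m$ and $\tr G_1=m+(n-q)/z$. For an orthogonal projection $P$ of $\R^n$, put $a_P=\tr PG_1$ and $\nu_P=-\im a_P$. We omit the subscript when $P=H$, and set
\[
F=p/a,\qquad\mu_0=(\mu-\eta)_+,\qquad\cD=\{x:\mu\ge\eta\}.
\]
Since $\int\mu\,dx=\pi q$ and $|z-m|\ge\eta$,
\begin{equation}\label{eq:basic}
|m|\le q/\eta=\eps^{-2}\eta,\qquad|\cD|\le\pi q/\eta,\qquad|z|\le2\eps^{-2}|z-m| .
\end{equation}
We have $a=\int(z-y)^{-1}dh(y)$ for the symmetric measure $h=\frac12\sum_ih_i(\delta_{s_i}+\delta_{-s_i})$. Hence
\begin{equation}\label{eq:nu}
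\frac\nu\eta=\sum_ih_i\frac{|z|^2+s_i^2}{|z^2-s_i^2|^2}\ge\frac{|a|}{|z|}.
\end{equation}
The function $F$ is the reciprocal Cauchy transform of the centred probability measure $h/p$. It therefore has the form $F=z-\int(z-y)^{-1}d\sigma(y)$ for a finite positive measure $\sigma$ \cite{maassen}. In particular,
\begin{equation}\label{eq:F}
\im F=p\nu/|a|^2\ge\eta,\qquad\mu_0^2/\im F\le\eps^{-4}\eta .
\end{equation}

The largest gain over OLS is described by the random variable
\[
\Gamma=\sum_{j\le q}\frac{p^2}{p+(s_j^2-n)_+}\quad\text{(Case I)},\qquad\quad
\Gamma=\frac p\pi\int_{\cD}\frac{\mu_0^2}{\im F}\,dx\quad\text{(Case II)}.
\]

\begin{proposition}\label{pr:main}
For all $X$, $B$ and $0<\delta\le1/2$,
\begin{align*}
\mathrm{(a)}&\qquad R(\hat g_\eps;X,B)\le pq-\E\Gamma+C\Lambda^{-1/2}pq,\\
\mathrm{(b)}&\qquad R_0((1-\delta)\theta)\ge pq-\E\Gamma-C\{\delta+(\Lambda\delta)^{-1/2}\}pq .
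\end{align*}
\end{proposition}

\subsection{Three lemmas for Case II}

\begin{lemma}\label{lem:stein}
For a deterministic orthogonal projection $P\ne0$, let $e_P=\langle PE,K\rangle-a_Pm$. Then
\[
\E\int_\cD\frac{|e_P|^2}{\nu_P}\,dx\le C\eps^{-4}.
\]
\end{lemma}

\begin{proof}
The identity $-\im G=\eta GG^*$ gives
\begin{equation}\label{eq:ward}
\|PG_1\|^2+\|PK\|^2=\nu_P/\eta,\qquad\|G_2\|^2+\|K\|^2=\mu/\eta .
\end{equation}
Differentiating the inverse gives $dK=G_1\,dY\,G_2+K\,dY^\top K$. Therefore $\dv(PK)=a_Pm+\langle PK,K\rangle$, and both $|\langle PK,K\rangle|$ and $\|\nabla(PK)\|$ are at most $\sqrt{\nu_P\mu}/\eta$.

For a fixed matrix $A$ we have $\|d(AG)\|\le\|AG\|\,\|dY\|/\eta$. By \eqref{eq:ward}, the weight $V=\sqrt{\mu/\nu_P}$ is a ratio of two norms $\|AG\|$, so $\|\nabla\log V\|\le2/\eta\le2$. The field $\Psi=VPK$ thus satisfies
\[
\|\Psi\|^2\le\mu/\eta,\qquad\|\nabla\Psi\|\le\mu/\eta+2\|\Psi\|,\qquad|\dv\Psi-Va_Pm|\le\mu/\eta+2\|\Psi\| .
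\]
Since $\mu/\eta\le\eps^{-2}$, inequality \eqref{eq:stein} yields $\E[\mu|e_P|^2/\nu_P]\le C\eps^{-2}\E\mu/\eta$. Integrate over $x$ and use $\mu\ge\eta$ on $\cD$.
\end{proof}

The threshold $\rho$ comes from the next lemma.

\begin{lemma}\label{lem:est}
Let $\Delta=|\hat a-a|/\tau$. Then $\E(\int_\cD\Delta\,dx)^2\le C\eps^{-28}q/\rho\le C\eps^{12}q$.
\end{lemma}

\begin{proof}
If $p=n$ then $\hat a=a$. Otherwise take $P=I-H$, so that $PY=PE$. Multiplying $zG_1-YK^\top=I$ by $P$ and taking traces gives $(z-m)a_P=n-p+e_P$. As $a=\tr G_1-a_P$, it follows that
\[
\hat a-a=e_P/(z-m).
\]
Also $\nu_P\le\nu_I\le N/\eta+n\eta/|z|^2$. By \eqref{eq:basic} and $N(n+q)\le2nq$,
\[
\Delta^2\le\frac{4\eps^{-20}}{p^2\eta}\Bigl\{\frac{N(n+q)}{\eta^2}+n\Bigr\}\frac{|e_P|^2}{\nu_P}\le\frac{12\eps^{-22}n}{p^2\eta}\,\frac{|e_P|^2}{\nu_P}.
\]
Apply the Cauchy--Schwarz inequality, $|\cD|\le\pi q/\eta$ and Lemma \ref{lem:stein}.
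\end{proof}

The third lemma uses an isometry familiar from the theory of rank-one perturbations.

\begin{lemma}\label{lem:bessel}
For a bounded real function $f$ with bounded support, let $T[f]=-\pi^{-1}\int f\im(FK)\,dx$. Then
\[
\|HT[f]\|^2\le\frac p\pi\int f^2\im F\,dx .
\]
\end{lemma}

\begin{proof}
Let $\chi_z(y)=F(z)/(z-y)-1$. For non-real $z\ne z'$, partial fractions give
\[
\int\chi_z\chi_{z'}\,dh=p\,\frac{F(z')-F(z)}{z'-z}-p=p\int\frac{d\sigma(y)}{(z-y)(z'-y)} .
\]
The outer expressions also agree at $z=z'$, by continuity. Hence $\chi=-\pi^{-1}\int f\im\chi_z\,dx$ satisfies
\[
\int\chi^2dh=p\int\Bigl\{\int\frac{\eta f(x)\,dx}{\pi|z-y|^2}\Bigr\}^2d\sigma(y)\le\frac p\pi\int f^2(\im F-\eta)\,dx
\]
by Jensen's inequality. Now $T[f]=\sum_j\chi^{\rm o}(s_j)u_jv_j^\top$, where $\chi^{\rm o}$ is the odd part of $\chi$. Since $h$ is symmetric, $\|HT[f]\|^2=\int(\chi^{\rm o})^2dh\le\int\chi^2dh$.
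\end{proof}

\subsection{Proof of Proposition \ref{pr:main}(a)}

\subsubsection*{Case I}
Here $q\le p/\Lambda$. Choose a deterministic orthogonal projection $P\preceq H$ of rank $q$ with $PM=M$, and put
\begin{equation}\label{eq:omega}
\omega=\frac{\|W-(n-p)I\|_\op+\|E^\top(H-P)E-pI\|_\op}{p}+\frac{\|PE\|_\op}{\sqrt p}.
\end{equation}
By \eqref{eq:gauss}, $\E\omega^2\le C/\Lambda$. Let $\hat d_j=p+(s_j^2-n)_+$. We have $|d_j-(s_j^2-n+p)|\le\omega p$ and $d_j\ge\|(H-P)Ev_j\|^2\ge p-\omega p$. Together these give
\begin{equation}\label{eq:d}
|d_j-\hat d_j|\le\omega p .
\end{equation}
Splitting $H=(H-P)+P$ also gives $\langle HYv_j,Ev_j\rangle\ge p-\omega p-\omega\sqrt{pd_j}$. The loss is therefore
\[
\|HE\|^2-\sum_j\Bigl\{\frac{2p}{\hat d_j}\langle HYv_j,Ev_j\rangle-\frac{p^2d_j}{\hat d_j^2}\Bigr\}\le\|HE\|^2-\Gamma+Cpq(\omega+\omega^2).
\]
Take expectations.

\subsubsection*{Case II}
On $\cA$ put $\hat w=\mu_0/\im\hat F$, so that $Y-\hat g_\eps=-\pi^{-1}\int_\cA\hat w\im(\hat FK)\,dx$. Let $\cA_0=\cA\cap\{\Delta\le1/10\}$ and $T=T[\hat w1_{\cA_0}]$.

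On $\cA$ we have $|\hat a-a|\le\Delta\hat\nu\le\Delta|\hat a|$. Since $|\hat F|^2\hat\nu=p\im\hat F$,
\begin{equation}\label{eq:wF}
|\hat w\hat F|^2\nu\le(1+\Delta)\,p\mu_0^2/\im\hat F\le2(1+\Delta)\eps^{-4}p\eta\qquad\text{on }\cA .
\end{equation}
On $\cA_0$ we also have $|F-\hat F|\le2\Delta|\hat F|$ and $|\im F/\im\hat F-1|\le C\Delta$. Use $\|HK\|^2\le\nu/\eta$, treating $\cA_0$ and $\cA\setminus\cA_0$ separately. This gives $\|H(Y-\hat g_\eps-T)\|\le C\eps^{-2}\sqrt p\int_\cD\Delta\,dx$, so by Lemma \ref{lem:est},
\begin{equation}\label{eq:close}
\E\|H(Y-\hat g_\eps-T)\|^2\le C\eps^8pq .
\end{equation}

Next, $F\langle HE,K\rangle=pm+Fe_H$. With Lemma \ref{lem:bessel} this yields
\begin{equation}\label{eq:loss}
\|H(Y-T)-M\|^2\le\|HE\|^2-\frac p\pi\int_{\cA_0}(2\hat w\mu-\hat w^2\im F)\,dx+\frac2\pi\int_{\cA_0}\hat w|F||e_H|\,dx .
\end{equation}
By \eqref{eq:wF}, \eqref{eq:basic} and Lemma \ref{lem:stein}, the last term has mean at most $C\eps^{-4}\sqrt{pq}\le C\eps^2pq$. We claim that on $\cD$,
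\begin{equation}\label{eq:claim}
1_{\cA_0}(2\hat w\mu-\hat w^2\im F)\ge\mu_0^2/\im F-C\eps^{-4}\eta\Delta-C\eps^2\mu .
\end{equation}
On $\cA_0$ this follows from $\mu\ge\mu_0$, the comparison of $\im F$ with $\im\hat F$, and \eqref{eq:F}. Where $\Delta>1/10$ it follows from \eqref{eq:F} alone.

It remains to treat $x\in\cD\setminus\cA$ with $\Delta\le1/10$. If $\hat\nu\ge\tau$, we would have $\im\hat F\ge\frac12\im F\ge\eta/2$ and hence $x\in\cA$. So $\hat\nu<\tau$. This forces $|z|^2\le20\eps^{-4}(n+q)$, since otherwise \eqref{eq:basic} gives
\[
\hat\nu=\mu+\frac{(n-q)\eta}{|z|^2}-\frac{(n-p)(\eta+\mu)}{|z-m|^2}\ge\frac\mu2\ge\tau .
\]
Thus $\nu\le2\tau\le40\eps^4p\eta/|z|^2$. By \eqref{eq:nu}, $\im F\ge p\eta^2/(|z|^2\nu)\ge\eps^{-2}\mu/40$, which proves \eqref{eq:claim}.

Insert \eqref{eq:claim} into \eqref{eq:loss} and use Lemma \ref{lem:est}. We obtain $\E\|H(Y-T)-M\|^2\le pq-\E\Gamma+C\eps^2pq$. With \eqref{eq:close} and the triangle inequality in $L^2$, this proves (a). \qed

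\medskip
Since risks are non-negative, (a) implies $\E\Gamma\le Cpq$.

\subsection{Proof of Proposition \ref{pr:main}(b)}\label{sec:b}

\subsubsection*{Step 1: reduction to a smooth equivariant competitor}
Call $g$ equivariant if $g(OYO')=Og(Y)O'$ for all orthogonal $O,O'$. These transformations act transitively on the pairs $(H,M)$ with a given spectrum. The risk of an equivariant $g$ is therefore a function $R(g;\theta)$ of the spectrum alone. Moreover,
\begin{equation}\label{eq:equi}
R_0(\theta)=\inf\{R(g;\theta):g\text{ bounded and equivariant}\}.
\end{equation}
Indeed, the maximal risk of any $g$ is at least its Haar-averaged risk. If that is finite, it is the limit of the averaged risks of $g1_{\{\|g\|\le L\}}$ as $L\to\infty$, by dominated convergence. Symmetrising a bounded rule over the group does not increase its averaged risk, by Jensen's inequality.

Let $c=1-\delta$, and let $g$ be bounded and equivariant with $R(g;c\theta)\le2pq$. As $R_0\le pq$, only such $g$ matter. Put $t^2=c^{-2}-1\ge2\delta$ and let $E'$ be an independent copy of $E$. Then $c(Y+tE')$ has the law of $cM+E$. The map
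\[
g_0(Y)=c^{-1}\E[g(c(Y+tE'))\mid Y]
\]
is smooth, Lipschitz and equivariant. Given $Y$, the covariance of $c^{-1}g(c(Y+tE'))$ with $E'_{ij}$ is $t\,\partial_{ij}g_0(Y)$. Bessel's inequality therefore gives
\[
c^{-2}R(g;c\theta)\ge R(g_0;\theta)+t^2\,\E\|\nabla(Hg_0)\|^2 .
\]
Define
\[
\phi=Y-g_0(Y),\qquad Q=\|H\phi\|^2+\|\nabla(H\phi)\|^2,\qquad S=2\dv(H\phi)-\|H\phi\|^2 .
\]
Then $\E Q\le Cpq/\delta$ and $R(g;c\theta)\ge R(g_0;\theta)-C\delta pq$. By Stein's identity, $R(g_0;\theta)=pq-\E S$. So it suffices to prove
\begin{equation}\label{eq:goal}
\E S\le\E\Gamma+C\Lambda^{-1/2}\bigl(pq+\sqrt{pq\,\E Q}\bigr).
\end{equation}

\subsubsection*{Step 2: the Jacobian}
The following calculation is standard for spectral maps \cite{cst}. Almost surely $s_1,\dots,s_N$ are distinct and positive. Equivariance under sign changes shows that $\phi=\sum_{j\le N}\zeta_ju_jv_j^\top$ for real $\zeta_j$. Set $\zeta_j=0$ for $j>N$.

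Let $i\le n$, $j\le q$ and $i\ne j$. Differentiate the equivariance relation along left and right rotations in the $(i,j)$ plane. The derivative of $\phi$ in the direction $u_iv_j^\top$ is found to be $\alpha_{ij}u_iv_j^\top+\beta_{ij}u_jv_i^\top$, where
\begin{equation}\label{eq:ab}
s_j\alpha_{ij}-s_i\beta_{ij}=\zeta_j,\qquad s_i\alpha_{ij}-s_j\beta_{ij}=\zeta_i,\qquad\text{so that}\quad\alpha_{ij}=\frac{s_j\zeta_j-s_i\zeta_i}{s_j^2-s_i^2}.
\end{equation}
If $\max(i,j)>N$ the second term is absent and $\beta_{ij}=0$; otherwise $\beta_{ij}=\beta_{ji}$. The derivative in the direction $u_jv_j^\top$ is a combination of the $u_lv_l^\top$. Let $\alpha_{jj}=\beta_{jj}$ be its coefficient of $u_jv_j^\top$. For $j\le q$ define
\[
w_j=\frac1p\sum_{i\le n}h_i\alpha_{ij},\qquad Q_j=h_j\zeta_j^2+\sum_{i\le n}h_i(\alpha_{ij}^2+\beta_{ij}^2),
\]
reading $h_j\zeta_j$ as $0$ for $j>N$. Computing the divergence and the Jacobian norm in the basis $(u_iv_j^\top)$ gives
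\begin{equation}\label{eq:S}
S=2p\sum_{j\le q}w_j-\sum_{j\le N}h_j\zeta_j^2,\qquad pw_j^2\le Q_j,\qquad\sum_jQ_j\le2Q .
\end{equation}
In particular $S\le C\sqrt{pqQ}$. By the Cauchy--Schwarz inequality, an event of probability at most $C/\Lambda$ may therefore be discarded in proving \eqref{eq:goal}.

\subsubsection*{Step 3: Case I}
Discard the event $\omega>1/2$, with $\omega$ as in \eqref{eq:omega}. Since $\alpha_{ij}=\zeta_j/s_j$ for $i>q$,
\[
2pw_j-h_j\zeta_j^2\le2p|\zeta_j|/s_j-h_j\zeta_j^2+2\sqrt{qQ_j}\le p^2/d_j+2\sqrt{qQ_j}.
\]
By \eqref{eq:d}, $S\le\Gamma+2\omega pq+Cq\sqrt Q$. As $q\le p/\Lambda$, this gives \eqref{eq:goal}. The remaining steps concern Case II.

\subsubsection*{Step 4: isolated singular values contribute little}
Let $\ell=\sqrt{q(n+q)}$, so that $p+q\le2\sqrt\Lambda\,\ell$. By \eqref{eq:gauss} we may assume $\|W-(n-p)I\|_\op\le\Lambda\ell$. Then
\begin{equation}\label{eq:d2}
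|d_j-(s_j^2-n)|\le2\Lambda\ell\qquad(j\le q).
\end{equation}
Call $j\le q$ \emph{outer} if $s_j^2>n+\Lambda^3\ell$. Since $Y^\top Y-W$ has rank at most $p$, at most $\min(p,q)$ indices are outer. By \eqref{eq:d2} and $d_j\ge0$, every other $j\le q$ has $|s_j^2-n|\le\Lambda^3\ell$, and hence $|s_j-\sqrt n|\le2\Lambda^3\sqrt q$.

Let $I_j=\{i\le n:|s_i-s_j|\le\Lambda\sqrt q\}$. Call an outer index \emph{isolated} if $\sum_{i\in I_j}h_i\le p/\Lambda$, and let $J$ consist of all $j\le q$ that are not isolated. Among the outer indices in $J$, a family with disjoint sets $I_j$ has fewer than $\Lambda$ members. Taking a maximal such family, we see that the $\sqrt q$-neighbourhood $\mathcal U$ of $\{s_j:j\in J\}$ satisfies
\begin{equation}\label{eq:U}
|\mathcal U|\le C\Lambda^3\sqrt q=C\eps^{-1/4}\sqrt q .
\end{equation}

Let $j$ be isolated. The part of $pw_j$ coming from $I_j$ is at most $\sqrt{pQ_j/\Lambda}$ in absolute value. By \eqref{eq:ab}, the rest is at most
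\[
\frac{\sqrt p\,\|H\phi\|}{\Lambda\sqrt q}+\sqrt{h_j}\,|\zeta_j|\,\frac{A_j}{\sqrt{d_j}},\qquad
A_j=\sum_{i\notin I_j}\frac{h_is_j^2}{|s_j^2-s_i^2|}\le p+\sum_{i\notin I_j,\ i\le N}\frac{d_i}{|s_j^2-s_i^2|}.
\]
By \eqref{eq:d2}, $d_j\ge\Lambda^3\ell/2$ and $d_i\le2d_j+|s_j^2-s_i^2|$. Hence $A_j\le p+q+2d_j\sqrt q/(\Lambda s_j)$. Since $d_j\le s_j^2$, we get $A_j^2/d_j\le C(p+q)/\Lambda^2$. Summing over at most $\min(p,q)$ indices by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:iso}
p\sum_{j\notin J}|w_j|\le C\Lambda^{-1/2}\sqrt{pqQ}.
\end{equation}

\subsubsection*{Step 5: the $w_j$ are close to a single function of $x$}
Let $b=\langle H\phi,K\rangle=\sum_ih_is_i\zeta_i/(z^2-s_i^2)$. For $i\ne j$, \eqref{eq:ab} gives
\[
z\zeta_j-s_i\zeta_i=(z^2-s_i^2)\alpha_{ij}+(s_j-z)(z\alpha_{ij}+s_i\beta_{ij}).
\]
For $i=j$ the right side is zero. Multiply by $h_i/(z^2-s_i^2)$ and sum, adding the missing diagonal term:
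\[
\zeta_ja-b=pw_j+(s_j-z)\sum_ih_i\frac{z\alpha_{ij}+s_i\beta_{ij}}{z^2-s_i^2}+\frac{h_j\zeta_j}{z+s_j}.
\]
By \eqref{eq:nu}, the sum is at most $\sqrt{Q_j\nu/\eta}$ in modulus, and the last term is at most $\sqrt{2Q_j\nu/\eta}$. Recall that $|z-s_j|\ge\eta\ge1$.

Now divide by $a$ and take imaginary parts. This removes $\zeta_j$, which is real. With $\tilde w=-\im(b/a)/\im F$, and using $\im F=p\nu/|a|^2$, we obtain
\begin{equation}\label{eq:key}
|w_j-\tilde w(x)|\le C|z-s_j|\sqrt{\frac{Q_j}{p\eta\im F}}\qquad\text{for all }j\le q,\ x\in\R .
\end{equation}
The functions $\tilde w$, $\mu$ and $\im F$ are even in $x$.

\subsubsection*{Step 6: summation}
Let
\[
\cB=\{x:\mu\ge\eps^{-1/2}\eta,\ \im F\ge\eps^{-1/4}\eta\},\qquad\psi_j(x)=\frac{\eta}{\pi|z-s_j|^2}.
\]
Then $\int\psi_j\,dx=1$ and $\sum_{j\le q}\{\psi_j(x)+\psi_j(-x)\}=2\mu/\pi$. For $j\in J$ write
\[
w_j=\int_\cB\psi_j\tilde w\,dx+\int_\cB\psi_j(w_j-\tilde w)\,dx+w_j\int_{\cB^c}\psi_j\,dx .
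\]
We bound the three terms in turn.

For the first, note that $\frac p\pi\int_\cB\tilde w^2\im F\,dx=\langle H\phi,HT[\tilde w1_\cB]\rangle$. By Lemma \ref{lem:bessel} and the Cauchy--Schwarz inequality, this quantity is at most $\|H\phi\|^2$. Using evenness,
\begin{align*}
2p\sum_{j\in J}\int_\cB\psi_j\tilde w\,dx-\|H\phi\|^2
&\le\frac p\pi\int_\cB(2|\tilde w|\mu-\tilde w^2\im F)\,dx\\
&\le\frac p\pi\int_\cB\frac{\mu^2}{\im F}\,dx\le(1+C\eps^{1/2})\Gamma .
\end{align*}

For the second, $|\cB|\le\pi\eps^{-2}\eta$ gives $\int_\cB|z-s_j|^{-1}dx\le C\log(1/\eps)$. So by \eqref{eq:key},
\[
p\sum_{j\in J}\int_\cB\psi_j|w_j-\tilde w|\,dx\le C\eps^{1/8}\log(1/\eps)\sqrt{pqQ}.
\]

For the third, each point of $\cB^c$ has either $\mu<\eps^{1/2}\sqrt q$ or $\mu\le2\eps^{1/4}\mu_0^2/\im F$. Also $\int_{\mathcal U^c}\psi_j\,dx\le\eps$ for $j\in J$. By \eqref{eq:U},
\[
\sum_{j\in J}\int_{\cB^c}\psi_j\,dx\le\eps q+\frac2\pi\int_{\mathcal U\setminus\cB}\mu\,dx\le C\eps^{1/4}(q+\Gamma/p).
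\]
By \eqref{eq:S} and the Cauchy--Schwarz inequality, $p\sum_{j\in J}|w_j|\int_{\cB^c}\psi_j\,dx\le C\eps^{1/8}\sqrt{(pq+\Gamma)Q}$.

Add these three bounds and \eqref{eq:iso}, and recall that $\Lambda^{-1/2}=\eps^{1/24}$. The result is
\[
S\le(1+C\eps^{1/2})\Gamma+C\Lambda^{-1/2}\sqrt{(pq+\Gamma)Q}.
\]
Since $\E\Gamma\le Cpq$, this implies \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{th:upper} and Corollary \ref{cor}}

Combine the two parts of Proposition \ref{pr:main} with $\eps=\rho^{-1/40}$ and $\delta=\Lambda^{-1/3}=\rho^{-1/1440}$. This gives the first inequality of the theorem. The second inequality, and part (a) of the corollary, follow from \eqref{eq:oracle}.

For part (b), the function $\Phi(u)=R_0(e^u\theta)$ takes values in $[0,pq]$ and is upper semicontinuous by \eqref{eq:equi}. Since $\hat g$ is equivariant, the theorem gives
\[
0\le R(\hat g;X,e^uB)-\Phi(u)\le\Phi(u+\log(1-\delta))-\Phi(u)+C\delta pq .
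\]
The integral of the right side over $[0,1]$ is at most $pq|\log(1-\delta)|+C\delta pq$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

We use a second moment calculation of the kind used for detection in spiked models \cite{pwbm}. Let $1\le r\le\min(p,q)$ and $\vartheta>0$. Draw $H$ uniformly, then a uniform orthonormal frame $x_1,\dots,x_r$ in its range. Independently draw a uniform orthonormal frame $y_1,\dots,y_r$ in $\R^q$. Let $\bar R_k$ be the averaged risk of $g$ at $M_k=\vartheta\sum_{l\le k}x_ly_l^\top$. Write $n',p',q'$ for $n,p,q$, each reduced by $r-1$.

\begin{lemma}\label{lem:sub}
If $\lambda=\vartheta^4/(n'q')<1$, then every pre-smoother satisfies
\[
\bar R_r\ge r\vartheta^2\Bigl\{1-2(1-\lambda)^{-3/4}\sqrt{\bar R_{r-1}/(p'q')}\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume that both risks are finite. By exchangeability,
\[
\bar R_r\ge r\vartheta^2-2r\vartheta\,\E\langle g(M_r+E),x_ry_r^\top\rangle .
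\]
Condition on $(x_l,y_l)_{l<r}$, and let $P$ project onto the span of $x_1,\dots,x_{r-1}$. Then $x_r$ and $y_r$ are independent and uniform on the unit spheres of spaces of dimensions $n'$ and $q'$. By a change of measure, the expectation above equals $\E\langle(I-P)g(M_{r-1}+E),\Xi\rangle$, where
\[
\Xi=\E_{x_r,y_r}\bigl[x_ry_r^\top\exp(\vartheta x_r^\top Ey_r-\vartheta^2/2)\bigr].
\]
Conditionally, $H-P$ is a uniform projection of rank $p'$ inside the range of $I-P$, independent of $M_{r-1}+E$. As $(H-P)M_{r-1}=0$,
\[
\E\|(I-P)g(M_{r-1}+E)\|^2=\frac{n'}{p'}\,\E\|(H-P)g(M_{r-1}+E)\|^2\le\frac{n'}{p'}\bar R_{r-1}.
\]
Let $(x',y')$ be a conditionally independent copy of $(x_r,y_r)$ and put $U=\langle x_r,x'\rangle\langle y_r,y'\rangle$. Its odd moments vanish, and $\E U^{2k}\le\{(2k-1)!!\}^2/(n'q')^k$. So the power series $\E e^{tU}$ is dominated term by term by that of $\{1-t^2/(n'q')\}^{-1/2}$. Differentiating at $t=\vartheta^2$,
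\[
\E\|\Xi\|^2=\E\bigl[Ue^{\vartheta^2U}\bigr]\le\frac{\vartheta^2}{n'q'}(1-\lambda)^{-3/2}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

To prove the theorem, take $r=1$ and $\vartheta^2=Apq$ with $A=\frac12(1+\rho)^{-1/2}$. Then $\lambda=A^2\rho\le1/4$. Let $e=\Reg_\delta(g)$. Since $R_\delta(0)=0$, we have $\bar R_0\le epq$. The pre-smoother $AY/(1+A)$ shows that $R_\delta(\theta(M_1))\le Apq/(1+A)$. Lemma \ref{lem:sub} now gives
\[
\frac A{1+A}+e\ge A(1-3\sqrt e),\qquad\text{so that}\qquad e+3A\sqrt e\ge\frac{A^2}{1+A}\ge\frac23A^2 .
\]
This forces $e\ge A^2/25$, which is the stated bound. The final assertion follows from this bound and Theorem \ref{th:upper}. \qed

\subsection{Proof of Theorem \ref{th:free}}

Let $Z$ be the $p\times q$ matrix of coordinates of $HY$ in an orthonormal basis of the column space of $X$. It follows model \eqref{eq:model} with $n=p$.

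\subsubsection*{Sufficiency}
Suppose that $pq\to\infty$ and $\kappa\to0$. Then $1/\rho\le1/(pq)+4\kappa\to0$. In this part, primes denote quantities for the model with $n=p$ and data $Z$. Fixing $X$ and averaging an estimator over the residual noise shows that $R^X_\delta(\theta)\ge R'_0(t\theta)$ for all $t\in[1-\delta,1]$.

Passing to subsequences, assume that $p/q$ converges in $[0,\infty]$. We claim that for each sufficiently small fixed $\eps$, uniformly in $X$ and $B$,
\begin{equation}\label{eq:GG}
\E\Gamma\ge\E\Gamma'-o(pq).
\end{equation}

If $p/q\to\infty$, then $nq/p^2\le q/p+4\kappa\to0$ eventually, so both models are in Case I. By Weyl's inequality, $|\Gamma-\Gamma'|\le q\|W-(n-p)I\|_\op$. This has mean $o(pq)$ by \eqref{eq:gauss}.

If $p/q$ is bounded, both models are in Case II for small $\eps$, and $\gamma=(n-p)/\eta^2\to0$. Let $G'$ be the matrix $G$ formed from $HY$, with off-diagonal block $K'$. Its traces $\tr G_2'$ and $\tr HG_1'$ are $m'$ and $a'$. The matrix $L=(G')^{-1}-G^{-1}$ is symmetric, with off-diagonal block $(I-H)E$ and zero diagonal blocks. Thus $G-G'$ has rank at most $2(n-p)$ and operator norm at most $2/\eta$, so $|m-m'|\le4\gamma\eta$.

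In the identity $G-G'=G'LG'+G'LGLG'$, the first term contributes nothing to $a-a'$, because $HG_1'(I-H)=0$. The second contributes at most $\|(I-H)EK'^\top H\|^2/\eta$. By \eqref{eq:ward}, the ratio $D=|a-a'|/\nu'$ satisfies $\E[D\mid Z]\le\gamma$. If $D\le1/10$, then $|\im F/\im F'-1|\le CD$. Together with \eqref{eq:F}, this gives in all cases
\[
\mu_0^2/\im F\ge(\mu_0')^2/\im F'-C\eps^{-4}\eta(\gamma+D).
\]
Integrate over $\cD'$, which depends only on $Z$ and has length at most $\pi q/\eta$. This proves \eqref{eq:GG}.

Fix $0<\delta\le1/4$. Apply Proposition \ref{pr:main}(a) to $Y$, then \eqref{eq:GG}, then Proposition \ref{pr:main}(b) to $Z$. Uniformly in $\theta$,
\[
R_\delta(\theta)\le\sup_{1-\delta\le t\le1}R(\hat g_\eps;t\theta)\le R^X_{2\delta}(\theta)+C\{\delta+(\Lambda\delta)^{-1/2}\}pq+o(pq).
\]
By Theorem \ref{th:upper}, $R(\hat g;\theta)\le R_\delta(\theta)+o(pq)$. Also $R^X_{2\delta}\le R^X_{\delta_0}$ for any fixed $\delta_0\ge2\delta$. Letting $\eps\to0$ and then $\delta\to0$ shows that SPS is lossless.

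\subsubsection*{Necessity}
A lossless sequence $g$ is optimal, so $pq\ge\rho\to\infty$ by Theorem \ref{th:lower}. Suppose that $\kappa\ge\kappa_0>0$ along a subsequence. Then $\min(p,q)^2\ge\kappa\rho\to\infty$ and $nq\ge pq+\kappa_0(p+q)^2$. Put
\[
\vartheta^4=pq+\tfrac12\kappa_0(p+q)^2 .
\]
Then $\vartheta^2\asymp p+q$, and both $pq/\vartheta^4$ and $\vartheta^4/(nq)$ are bounded away from $1$. Fix $\delta>0$ so small that $pq/\{(1-\delta)\vartheta\}^4$ is also bounded above by a constant less than $1$.

The excess risk of $g$ over $R^X_\delta$ is $o(pq)$ uniformly. We can therefore choose $1\le r=o(\min(p,q))$ so that this excess is $o(r\vartheta^2)$. Comparison with the zero estimator gives $\bar R_{r-1}\le r\vartheta^2+o(pq)=o(pq)$. Lemma \ref{lem:sub} then gives $\bar R_r\ge(1-o(1))r\vartheta^2$. We obtain a contradiction by showing that, for a fixed $c>0$,
\begin{equation}\label{eq:aware}
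R^X_\delta(\theta(M_r))\le(1-c^2)r\vartheta^2 .
\end{equation}

Let the signal have $r$ non-zero singular values, all equal to $t\in[(1-\delta)\vartheta,\vartheta]$. Put $\gamma=\sqrt{pq}/t^2$, which stays below a constant less than $1$. We claim that, uniformly in $t$,
\begin{equation}\label{eq:outlier}
s_r(Z)^2\ge(\sqrt p+\sqrt q)^2+t^2(1-\gamma)^2-o_P(\vartheta^2).
\end{equation}
For fixed $r$ and proportional dimensions this is the known location of the outliers \cite{bgn}. To allow growing $r$ we use block bidiagonalisation, as in \cite{bv}.

Let $U_1$ hold the left singular vectors of the signal in $Z$. Define orthonormal blocks $V_l,U_{l+1}$ and positive definite $r\times r$ matrices $D_l,\tilde D_l$ successively by the polar decompositions
\[
U_l^\top Z\Bigl(I-\sum_{k<l}V_kV_k^\top\Bigr)=D_lV_l^\top,\qquad\Bigl(I-\sum_{k\le l}U_kU_k^\top\Bigr)ZV_l=U_{l+1}\tilde D_l .
\]
Then $ZV_l=U_lD_l+U_{l+1}\tilde D_l$. After the first, each matrix being decomposed is standard Gaussian on its subspace, conditionally on the earlier ones. By \eqref{eq:gauss}, for each fixed $l$ and up to $o_P(\vartheta)$ in operator norm,
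\[
D_1=\sqrt{t^2+q}\,I,\qquad D_l=\sqrt q\,I\quad(l\ge2),\qquad\tilde D_l=\sqrt p\,I .
\]
For fixed $k$, testing $Z$ on the range of $\sum_{l\le k}\gamma^{l-1}V_l$ gives
\[
s_r(Z)^2\ge(1-\gamma^2)(t^2+q)+(1-\gamma^{2k-2})(\sqrt p+\gamma\sqrt q)^2-o_P(\vartheta^2).
\]
Letting $k\to\infty$ proves \eqref{eq:outlier}.

Finally, let $\Pi$ be obtained from $HY$ by replacing its top $r$ singular values by $1$ and the others by $0$. Then $\langle\Pi,M\rangle\ge r\{s_r(Z)-\|HE\|_\op\}$. By \eqref{eq:outlier} and \eqref{eq:gauss}, eventually $\E\langle\Pi,M\rangle\ge cr\vartheta$ for a fixed $c>0$. The estimator with fitted values $c\vartheta\Pi$ therefore has risk at most $rt^2-2c^2r\vartheta^2+c^2r\vartheta^2$. This proves \eqref{eq:aware}. \qed

\subsection{Proof of Proposition \ref{pr:proj}}

Fix $X$ and take $M=HE'$, with $E'$ an independent copy of $E$. The posterior mean of $M$ is $HY/2$, and the total posterior variance is $pq/2$. Since $2\Pi-I$ is orthogonal, $\|HY\Pi-HY/2\|^2=\|HY\|^2/4$, which has mean $pq/2$. The averaged risk of $\tilde B$ is therefore exactly $pq$. On the other hand, the pre-smoother $Y/2$ shows that $R_\delta(\theta)\le(pq+\|M\|^2)/4$, and this bound has mean $pq/2$. \qed

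\end{document}
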